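\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[ruled]{algorithm2e}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\eps}{\varepsilon}
\newcommand{\yd}{y^\delta}
\newcommand{\xd}{x^\dag}
\newcommand{\as}{\alpha^*}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\IR}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[Stable solvability and global minimization]{Stable solvability implies global convergence of continuation for Tikhonov functionals with sparsity constraints}
\author{Claude}
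\date{Autonomous unpublished manuscript}
\keywords{Nonlinear inverse problems, Tikhonov regularization, sparsity, global optimization, TIGRA, minimax inequality, oracle complexity}
\subjclass[2020]{65J20, 47J06, 90C26, 49J35}

\begin{document}

\begin{abstract}
We consider Tikhonov functionals with $\ell^p$-penalty, $1\le p\le2$, for weakly continuous nonlinear operators (weak$^*$-to-weak if $p=1$) with Lipschitz derivative. Suppose that, for each regularization parameter down to the target value, some map produces $\eps$-minimizers that depend continuously on a linear perturbation of the penalty of size at most $\theta$. The map need not be known or computable. We prove that a continuation method of TIGRA type then finds a global $O(\theta)$-minimizer in polynomially many steps, provided that $\eps$ times an explicit curvature bound is below $\theta^2$ by a squared logarithmic factor. No source, smallness or further nonlinearity condition is used. The threshold is sharp up to that factor: above it, for $p=2$, no bounded number of operator evaluations suffices for any algorithm. For $p>1$, the method converges to the global minimum, uniformly for all a priori guesses near zero and at every larger parameter, exactly when the corresponding minimizers are unique.
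\end{abstract}

\maketitle

\section{Introduction}

Variational regularization replaces an ill-posed operator equation by a minimization problem. Stability, convergence and error estimates are well understood for quadratic penalties in Hilbert spaces \cite{ehn96} and for convex penalties in Banach spaces \cite{sgghl09}, among them the $\ell^p$-penalties that are used to obtain sparse reconstructions \cite{ddd04,ghs08,rt06}. This theory describes \emph{global} minimizers.

For a nonlinear forward operator it is far less clear when such minimizers can be computed. Ramlau's TIGRA method \cite{r02,r03} runs gradient descent along a decreasing sequence of regularization parameters; see also Kokurin \cite{k10}. Wang, Anzengruber, Ramlau and Han \cite{warh15} carried the method over to $\ell^p$-penalties with $1<p\le2$, and Zhong and Wang \cite{zw16} to $p$-convex penalties with $p\ge2$. These convergence theorems require a source condition with a small source element. In \cite{warh15} the Taylor remainder of the operator must also be bounded by a Bregman distance, which for $p=1$ would force the operator to be affine on every orthant. The related theory of graduated optimization \cite{hls16} assumes strong convexity near the minimizers and closeness of consecutive minimizers. Other recent global methods exploit the structure of particular differential equations \cite{h26,km26,w26}. These results leave open which property of a problem makes continuation work, and whether a different method could work under weaker conditions.

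In this paper we address both questions. Let $F$ map $\ell^p$ into a Hilbert space $Y$, let $\|y-\yd\|\le\delta$, and consider
\begin{equation}\label{eq:Phi}
 \Phi_\alpha(x):=\frac12\|F(x)-\yd\|^2+\frac{\alpha}{p}\|x\|_{\ell^p}^p,\qquad 1\le p\le2,
\end{equation}
which is to be minimized for a target parameter $\alpha=\as$. We assume that $F$ is weakly continuous and that $F'$ is Lipschitz continuous (Assumption~\ref{ass:main}). Subtracting a small linear functional $\xi$ from the penalty will be called \emph{tilting}. For $p>1$ a tilt moves the a priori guess, and for $p=1$ it changes the weights of positive and negative coefficients.

It is remarked in \cite{warh15} that the hypotheses made there imply uniqueness of the minimizer. Our starting point is that such stability properties are not only consequences of a convergence theory but can replace its hypotheses. We call $\Phi_\alpha$ \emph{$(\theta,\eps)$-stably solvable} if some continuous map assigns to each tilt of norm at most $\theta$ an $\eps$-minimizer of the tilted functional $\Phi_\alpha/\alpha$. Nothing else is asked of this map. It may take exponential time, be a neural network of any size, or use the unknown solution. Our results are as follows.

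\begin{itemize}
\item \emph{Continuation can replace any sufficiently accurate stable method} (Theorem~\ref{thm:main}). Let $\theta\le\frac14$ and $\as\le1$, and let $\Phi_\alpha$ be $(\theta,\eps_\alpha)$-stably solvable for all $\alpha\ge\as$, with
\begin{equation}\label{eq:thr}
 \lambda_\alpha\,\eps_\alpha\le c_0\,\theta^2/\Lambda^2 .
\end{equation}
Here $c_0$ is an absolute constant, $\lambda_\alpha$ is an explicit bound on the negative curvature, and $\Lambda$ is logarithmic in $1/(\theta\as)$. Then Algorithm~1 finds, with $O(\Lambda/(\theta^2\as))$ evaluations of $F$ and $F'^*$, a point $x$ such that
\[ \Phi_{\as}(x)\le\Phi_{\as}(u)+\tfrac{\theta}{12}\,\as\|u-x\|\qquad\text{for all }u\in\ell^p. \]
The constants do not depend on $p$ or on a modulus of continuity. The functionals need not be convex near their minimizers, and the minimizers may make small jumps.
\item \emph{The threshold is sharp up to the logarithm} (Theorem~\ref{thm:lower}). If $p=2$ and the right-hand side of \eqref{eq:thr} is replaced by a large constant times $\theta^2$, then no algorithm reaches even a fixed accuracy with a bounded number of evaluations.
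\item \emph{Convergence is equivalent to uniqueness} (Theorem~\ref{thm:equiv}). Let $p>1$, and consider all parameters above a given one and all tilts in a small open ball. The method converges to the global minimum, uniformly on smaller balls, if and only if all these functionals have unique minimizers.
\item \emph{Uniqueness for exact data yields a regularization method} (Theorem~\ref{thm:reg}). If it holds for all $\alpha>0$ and all tilts in a fixed ball, then $o(1/\delta)$ steps give convergent reconstructions. For $p=1$, a unique sparse solution of minimal norm and an injective derivative, the error is $O(\delta)$ up to logarithms.
\end{itemize}

The analysis does not construct a region of convexity. It follows the \emph{global slope} of the iterates, that is, the largest decrease of the functional per unit distance \cite{ags08}. A fixed point argument shows that the global slope, once it is below $\theta/2$, hardly exceeds the norm of the gradient. A single step can at most double it. Hence the iteration cannot lose global optimality as long as its gradients stay small.

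Several ideas come from elsewhere. Links between uniqueness under perturbation and convexity are classical in the theory of sets of positive reach \cite{f59} and of tilt stability \cite{pr98}. Our minimax lemma is an approximate variant of Ricceri's theorem on unique minima \cite{ri17}, proved in the manner of Fan \cite{fan72}. The comparison of suffix averages in Theorem~\ref{thm:inner} is adapted from Shamir and Zhang \cite{sz13}, and the lower bound hides a coordinate in the spirit of \cite{ny83}. The question whether stable instances are easy was raised for combinatorial problems by Bilu and Linial \cite{bl12}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:method} contains the slope estimate and the analysis of the inner and outer iterations, from which the main theorems follow in Section~\ref{sec:global}. Section~\ref{sec:examples} gives examples and the lower bound. Three longer proofs are deferred to Section~\ref{sec:proofs}, and the constants are listed at the end.

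\section{Preliminaries}\label{sec:prelim}

Let $Y$ be a real Hilbert space, $1\le p\le2$, and let $q\in[2,\infty]$ be the conjugate exponent. All norms are written $\|\cdot\|$, and $B_r(z)$ is the closed ball of radius $r$ around $z$. We write $x_n\rightharpoonup x$ if $\{x_n\}$ is bounded in $\ell^p$ and converges to $x$ coordinatewise. This is weak convergence for $p>1$ and weak$^*$ convergence for $p=1$. The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
The operator $F:\ell^p\to Y$ is Fr\'echet differentiable, and
\begin{enumerate}
\item there is $L>0$ with $\|F'(x)-F'(z)\|\le L\|x-z\|$ for all $x,z\in\ell^p$;
\item $x_n\rightharpoonup x$ implies that $F(x_n)$ converges weakly to $F(x)$.
\end{enumerate}
\end{assumption}

Part (i) gives the usual bound
\begin{equation}\label{eq:taylor}
 \|F(u)-F(x)-F'(x)(u-x)\|\le\tfrac L2\|u-x\|^2 .
\end{equation}
We put $g(x):=\frac12\|F(x)-\yd\|^2$ and $f_p(x):=\frac1p\|x\|^p$. For $p>1$ we write $J_p=\nabla f_p$ for the duality mapping and $D_{f_p}(u,x)=f_p(u)-f_p(x)-\la J_p(x),u-x\ra$ for the Bregman distance.

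\begin{definition}
For a tilt $\xi\in\ell^q$ with $\|\xi\|\le\frac12$, let $\bar x_\xi$ be the minimizer of $f_p-\la\xi,\cdot\ra$. Thus $\bar x_\xi=J_q(\xi)$ if $p>1$ and $\bar x_\xi=0$ if $p=1$. We set
\begin{gather*}
 R_\xi(x):=f_p(x)-f_p(\bar x_\xi)-\la\xi,x-\bar x_\xi\ra\ge0,\\
 \Phi_{\alpha,\xi}:=g+\alpha R_\xi,\qquad T_{\alpha,\xi}:=\Phi_{\alpha,\xi}/\alpha,\qquad
 \partial T_{\alpha,\xi}(x):=\tfrac1\alpha\nabla g(x)+\partial R_\xi(x).
\end{gather*}
\end{definition}

Then $\Phi_{\alpha,0}=\Phi_\alpha$, and for $p>1$ the penalty $R_\xi$ is the Bregman distance to the a priori guess $\bar x_\xi$. We have $\|\bar x_\xi\|\le\frac12$, and $R_\xi$ exceeds $f_p-\la\xi,\cdot\ra$ by a constant in $[0,\frac18]$. The indices $\alpha,\xi$ are dropped when they are fixed.

\begin{lemma}\label{lem:lsc}
Let $\alpha>0$ and $\|\xi\|\le\frac12$.
\begin{enumerate}
\item We have $\|x\|\le2T(x)+1$ for all $x$.
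\item If $x_n\rightharpoonup x$, then $T(x_n)\ge T(x)+\frac12f_p(x_n-x)+o(1)$.
\item If $p=1$, then $F'(x)^*w$ is a null sequence for all $x\in\ell^1$ and $w\in Y$.
\end{enumerate}
In particular, the sublevel sets of $T$ are compact for coordinatewise convergence, and every minimizing sequence has a subsequence that converges in norm to a minimizer.
\end{lemma}

\begin{proof}
Young's inequality gives $f_p(x)\ge\|x\|-\frac12$. Hence $R_\xi(x)\ge\frac12\|x\|-\frac12$, which is (i). For (ii), the Brezis--Lieb lemma \cite{bl83} states that
\begin{equation}\label{eq:BL}
 f_p(x_n)=f_p(x)+f_p(x_n-x)+o(1).
\end{equation}
The term $\la\xi,x_n-x\ra$ tends to zero if $p>1$ and is at most $\frac12f_1(x_n-x)$ if $p=1$. Also $\liminf g(x_n)\ge g(x)$ by Assumption~\ref{ass:main}~(ii). For (iii), let $e_i$ be the unit vectors and $t>0$. By \eqref{eq:taylor},
\[ t\,|\la w,F'(x)e_i\ra|\le|\la w,F(x+te_i)-F(x)\ra|+\tfrac L2t^2\|w\|. \]
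Divide by $t$, and let first $i\to\infty$ and then $t\to0$.
\end{proof}

We now fix a target parameter $\as>0$ and a number $E\ge1$ such that $\min T_{\as,\xi}\le E$ whenever $\|\xi\|\le\frac12$. The same bound then holds for all $\alpha\ge\as$. If $F(\xd)=y$, one may take
\begin{equation}\label{eq:E}
 E=1+\frac{\delta^2}{2\as}+f_p(\xd)+\frac12\|\xd\|,
\end{equation}
which stays bounded under the usual parameter choices. Further, let
\begin{equation}\label{eq:const}
\begin{gathered}
 A:=5E,\qquad K:=\|F'(0)\|+2LA,\qquad \rho:=\|F(0)-\yd\|+2KA,\\
 M:=\max\{K\rho/A,\ \as\},\qquad \lambda_\alpha:=2L\sqrt{E/\alpha}.
\end{gathered}
\end{equation}

\begin{definition}
The global slope $S(x)=S_{\alpha,\xi}(x)$ is the smallest number $S\in[0,\infty]$ such that $T_{\alpha,\xi}(x)-T_{\alpha,\xi}(u)\le S\|u-x\|$ for all $u\ne x$.
\end{definition}

Thus $S(x)=0$ if and only if $x$ is a global minimizer.

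\begin{lemma}\label{lem:bounds}
Let $\alpha\ge\as$ and $\|\xi\|\le\frac12$.
\begin{enumerate}
\item If $S(x)\le\frac18$, then $T(x)\le2E$. If $T(x)\le2E$, then $\|x\|\le A$. If $T(x)\le4E$, then $\|x\|\le2A$.
\item On $B_{2A}(0)$ the gradient $\nabla g$ is bounded by $MA$ and has Lipschitz constant at most $M$.
\item If $T(x)\le2E$ and $\zeta\in\partial T(x)$, then for all $u\in\ell^p$
\begin{equation}\label{eq:weak}
 T(x)-T(u)\le\|\zeta\|\,\|u-x\|+\tfrac12\min\{\lambda_\alpha,M/\alpha\}\,\|u-x\|^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S(x)\le\frac18$. Comparison with a minimizer and Lemma~\ref{lem:lsc}~(i) give $T(x)\le E+\frac14(T(x)+E+1)$, so that $T(x)\le2E$. The rest of (i) is Lemma~\ref{lem:lsc}~(i).

On $B_{2A}(0)$ we have $\|F'\|\le K$ and $\|F-\yd\|\le\rho$. So $\nabla g=F'^*(F-\yd)$ is bounded there by $K\rho$ and has Lipschitz constant $K^2+L\rho$. Both $K^2$ and $L\rho$ are at most $K\rho/(2A)$, which proves (ii).

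By convexity of the squared norm and \eqref{eq:taylor},
\[ g(u)\ge g(x)+\la\nabla g(x),u-x\ra-\tfrac L2\|F(x)-\yd\|\,\|u-x\|^2 . \]
If $T(x)\le2E$, then $\|F(x)-\yd\|\le\min\{2\sqrt{E\alpha},\rho\}$. Together with the subgradient inequality for $R_\xi$ this yields (iii).
\end{proof}

The next notion takes the place of source and nonlinearity conditions.

\begin{definition}\label{def:stable}
Let $\|\xi\|\le\frac14$, $0<\theta\le\frac14$ and $\eps\ge0$. The functional $\Phi_{\alpha,\xi}$ is $(\theta,\eps)$-stably solvable if there is a continuous map $s:B_\theta(\xi)\subset\ell^q\to\ell^p$ with
\[ T_{\alpha,\chi}(s(\chi))\le\min T_{\alpha,\chi}+\eps\qquad\text{for all }\chi\in B_\theta(\xi). \]
\end{definition}

No relation between the maps for different $\alpha$ is required. The property holds as soon as the minimizers are unique or nearly so, as we prove in Section~\ref{ssec:jumps}.

\begin{proposition}\label{pro:jumps}
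Let $\alpha\ge\as$, $\|\xi\|\le\frac14$ and $0<\theta\le\frac14$. Suppose that for every $\chi\in B_\theta(\xi)$ the set of minimizers of $\Phi_{\alpha,\chi}$ has diameter at most $d$, where $0\le d\le1/\lambda_\alpha$. Then $\Phi_{\alpha,\xi}$ is $(\theta,\lambda_\alpha d^2)$-stably solvable.
\end{proposition}

\section{The iterated gradient method}\label{sec:method}

In this section $\xi$ is a fixed tilt with $\|\xi\|\le\frac14$; the case of main interest is $\xi=0$. For a tolerance $0<\sigma\le\frac1{48}$ we define
\begin{equation}\label{eq:par}
 \alpha_0:=\frac{MA}{\sigma},\qquad
 \bar q:=\Big(1+\frac{\sigma}{3A}\Big)^{-1},\qquad
 \Lambda:=10+2\ln\frac{\alpha_0}{\as},\qquad
 \beta:=\frac1{18\Lambda M}.
\end{equation}
One step from $x$ at parameter $\alpha$ is
\begin{equation}\label{eq:step}
 x^+\in\argmin_{u\in\ell^p}\Big\{\la\nabla g(x),u\ra+\alpha R_\xi(u)+\frac1{2\beta}\|u-x\|^2\Big\}.
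\end{equation}
This coercive convex problem has a solution; for $p=1$ use Lemma~\ref{lem:lsc}~(iii) and the lower semicontinuity of $R_\xi$ shown in that lemma's proof. Setting it up costs one evaluation of $F$ and one of $F'^*$. Its optimality conditions decouple into scalar ones once the number $\|x^+-x\|$ is fixed. For $p=2$ it is the TIGRA step $x^+=x-\frac{\beta}{1+\alpha\beta}\nabla\Phi_{\alpha,\xi}(x)$. Other inner iterations, such as the dual one of \cite{warh15}, are treated in Proposition~\ref{pro:other}.

\begin{algorithm}[ht]
\caption{Continuation with a fixed number of inner steps}
\KwIn{$\as$, $\sigma$, $\xi$ and the constants \eqref{eq:par}.}
Set $x:=\bar x_\xi$\;
\For{$j=0,1,2,\dots$}{
 replace $x$ by $x^+$ from \eqref{eq:step} with $\alpha=\alpha_j$, $N_j:=\lceil300\Lambda\alpha_0/\alpha_j\rceil$ times\;
 set $x^{(j)}:=x$\;
 if $\alpha_j=\as$, set $j^*:=j$ and return $x$\;
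 set $\alpha_{j+1}:=\max\{\bar q\alpha_j,\as\}$\;
}
\end{algorithm}

We will show that each inner iteration starts with global slope at most $2\sigma$ and ends with global slope at most $\sigma$.

\subsection{A substitute for convexity}

For a convex functional the global slope is bounded by the norm of any subgradient. Stably solvable functionals nearly share this property at all points of small global slope. The reason is the following minimax inequality.

\begin{lemma}\label{lem:minimax}
Let $\Phi_{\alpha,\xi}$ be $(\theta,\eps)$-stably solvable and let $\psi:B_\theta(0)\subset\ell^q\to\IR$ be concave. Then $\mathcal L(u,v):=T(u)-\la v,u\ra+\psi(v)$ satisfies
\[ \inf_{u\in\ell^p}\ \sup_{\|v\|\le\theta}\mathcal L(u,v)\le\sup_{\|v\|\le\theta}\ \inf_{u\in\ell^p}\mathcal L(u,v)+\eps . \]
\end{lemma}

\begin{proof}
Denote the right-hand side by $m$; we may assume it is finite. The functional $\mathcal L(\cdot,v)$ differs from $T_{\alpha,\xi+v}$ by a constant. So the sets $\{u:\mathcal L(u,v)\le m\}$ are compact by Lemma~\ref{lem:lsc}, and it suffices to show that finitely many of them, for $v_1,\dots,v_n$ say, have a common point.

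For $\mu$ in the standard simplex of $\IR^n$ put
\[ v_\mu:=\sum_i\mu_iv_i,\qquad u_\mu:=s(\xi+v_\mu),\qquad a_i(\mu):=\psi(v_i)-\la v_i,u_\mu\ra . \]
The vector $a(\mu)$ depends continuously on $\mu$. Let $P$ be the Euclidean projection onto the simplex. By Brouwer's theorem $\mu=P(\mu+a(\mu))$ for some $\mu$, which means that $a_k(\mu)\le\sum_i\mu_ia_i(\mu)$ for all $k$. Adding $T(u_\mu)$ and using the concavity of $\psi$, we find
\[ \mathcal L(u_\mu,v_k)\le\mathcal L(u_\mu,v_\mu)\le\inf_u\mathcal L(u,v_\mu)+\eps\le m,\qquad k=1,\dots,n.\qedhere \]
\end{proof}

\begin{theorem}\label{thm:gap}
Let $\alpha\ge\as$ and let $\Phi_{\alpha,\xi}$ be $(\theta,\eps)$-stably solvable. If $S(x)\le\theta/2$, then
\[ S(x)\le\|\zeta\|+\sqrt{2\lambda_\alpha\eps}\qquad\text{for every }\zeta\in\partial T(x). \]
\end{theorem}

\begin{proof}
Write $\gamma=\|\zeta\|$ and $\lambda=\lambda_\alpha$. We may assume $\gamma\le\theta$. Since $S(x)\le\frac18$, inequality \eqref{eq:weak} holds at $x$. We apply Lemma~\ref{lem:minimax} with
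\[ \psi(v)=\la v,x\ra-\frac1{2\lambda}\big(\|v\|-\gamma\big)_+^2 . \]
Given $u$, let $d=\|u-x\|$ and $a=\min\{\gamma+\lambda d,\theta\}$. Choose $v$ with $\|v\|=a$ and $\la v,x-u\ra=ad$. As $0\le a-\gamma\le\lambda d$,
\[ \mathcal L(u,v)=T(u)+ad-\frac{(a-\gamma)^2}{2\lambda}\ge T(u)+\frac{a+\gamma}2\,d\ge T(x). \]
The last inequality follows from \eqref{eq:weak} if $a=\gamma+\lambda d$, and from $S(x)\le\theta/2$ if $a=\theta$. Hence $\inf_u\sup_v\mathcal L\ge T(x)$.

Now let $\eta>\sqrt{2\lambda\eps}$. By Lemma~\ref{lem:minimax} there is a single $v$ with $\mathcal L(u,v)\ge T(x)-\eta^2/(2\lambda)$ for all $u$. With $b=(\|v\|-\gamma)_+$ this gives
\[ T(x)-T(u)\le(\gamma+b)\|u-x\|+\frac{\eta^2-b^2}{2\lambda}\qquad\text{for all }u. \]
Taking $u=x$ shows $b\le\eta$, so the last term is at most $(\eta-b)\eta/\lambda$. Consequently $T(x)-T(u)\le(\gamma+\eta)\|u-x\|$ whenever $\|u-x\|\ge\eta/\lambda$. For $\|u-x\|<\eta/\lambda$ the same bound follows from \eqref{eq:weak}. Letting $\eta$ decrease to $\sqrt{2\lambda\eps}$ completes the proof.
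\end{proof}

In particular, no critical point has global slope in the interval $(\sqrt{2\lambda_\alpha\eps},\theta/2]$. Poor local minimizers may exist, but they lie above this gap, and we will see that the iteration does not cross it.

\subsection{The starting value}

\begin{proposition}\label{pro:start}
We have $S_{\alpha_0,\xi}(\bar x_\xi)\le\sigma$.
\end{proposition}

\begin{proof}
Since $R_\xi(\bar x_\xi)=0$, Lemma~\ref{lem:bounds}~(ii) gives, for $u\in B_{2A}(0)$,
\[ T(\bar x_\xi)-T(u)\le\frac{g(\bar x_\xi)-g(u)}{\alpha_0}\le\sigma\|u-\bar x_\xi\|. \]
Taking a minimizer for $u$ shows $T(\bar x_\xi)\le E+\sigma(A+1)\le2E$. Outside $B_{2A}(0)$ we have $T>4E$, so the inequality between the outer terms holds there as well.
\end{proof}

\subsection{Convergence of the inner iteration}

Let $\alpha\in[\as,\alpha_0]$ be fixed and put $\nu:=M\beta=1/(18\Lambda)\le1/180$. The first lemma does not use stable solvability.

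\begin{lemma}\label{lem:step}
Let $S(x)\le3\sigma$, let $x^+$ satisfy \eqref{eq:step}, and put $G:=\|x^+-x\|/(\alpha\beta)$. Then
\begin{enumerate}
\item $G\le S(x)$;
\item $T(x)-T(x^+)\ge(1-\frac\nu2)\,\alpha\beta G^2$;
\item there is $\zeta\in\partial T(x^+)$ with $\|\zeta\|\le(1+\nu)G$;
\item $S(x^+)\le2S(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d=\|x^+-x\|=\alpha\beta G$. The optimality condition for \eqref{eq:step} provides $z\in\ell^q$ with $\|z\|=G$, $\la z,x^+-x\ra=Gd$ and $-\frac1\alpha\nabla g(x)-z\in\partial R_\xi(x^+)$. Therefore
\begin{equation}\label{eq:model}
 R_\xi(x)-R_\xi(x^+)-\tfrac1\alpha\la\nabla g(x),x^+-x\ra\ge Gd .
\end{equation}
By convexity of $R_\xi$ it follows that, as $t\downarrow0$,
\[ S(x)\,td\ge T(x)-T\big(x+t(x^+-x)\big)\ge tGd+o(t). \]
This proves (i). Hence $d\le3\sigma\alpha_0\beta=3\nu A\le A$. As $\|x\|\le A$ by Lemma~\ref{lem:bounds}~(i), both points lie in $B_{2A}(0)$, where $\nabla g$ has Lipschitz constant $M$. Since $Md/\alpha=\nu G$, assertion (ii) follows from \eqref{eq:model}, and (iii) holds with $\zeta=\frac1\alpha(\nabla g(x^+)-\nabla g(x))-z$.

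For (iv) let $r=\|u-x^+\|$. If $r\ge d$, then
\[ T(x^+)-T(u)\le T(x)-T(u)\le S(x)(r+d)\le2S(x)\,r. \]
If $r<d$, we apply \eqref{eq:weak} at $x^+$, where $T(x^+)\le T(x)\le2E$. It gives $T(x^+)-T(u)\le(1+\frac32\nu)Gr\le2S(x)\,r$.
\end{proof}

Theorem~\ref{thm:gap} allows an error $\sqrt{2\lambda_\alpha\eps}$ in every step. The point of the next proof is that these errors accumulate only logarithmically.

\begin{theorem}\label{thm:inner}
Let $\alpha\in[\as,\alpha_0]$ and let $\Phi_{\alpha,\xi}$ be $(12\sigma,\eps)$-stably solvable with $\lambda_\alpha\eps\le\sigma^2/(32\Lambda^2)$. Let $S(x_0)\le2\sigma$, $x_{k+1}=x_k^+$ and $N=\lceil300\Lambda\alpha_0/\alpha\rceil$. Then $S(x_k)\le3\sigma$ for all $k\le N$, and $S(x_N)\le\sigma$.
\end{theorem}

\begin{proof}
Write $S_k=S(x_k)$ and $G_k=\|x_{k+1}-x_k\|/(\alpha\beta)$, and put
\[ \eta:=\sqrt{2\lambda_\alpha\eps}\le\frac\sigma{4\Lambda},\qquad \kappa:=\frac92\nu\sigma+\eta\le\frac{\sigma}{2\Lambda}. \]
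From $N\le301\Lambda\alpha_0/\as$ and $\ln\Lambda\le\ln10+\frac15\ln(\alpha_0/\as)$ we get $1+\ln N\le\Lambda$.

Suppose that $1\le n\le N$ and $S_0,\dots,S_{n-1}\le3\sigma$. For $k<n$, Lemma~\ref{lem:step} gives $G_k\le3\sigma$ and $S_{k+1}\le6\sigma$. So Theorem~\ref{thm:gap} applies at $x_{k+1}$ and yields
\begin{equation}\label{eq:SG}
 S_{k+1}\le(1+\nu)G_k+\eta\le G_k+3\nu\sigma+\eta .
\end{equation}
By Lemma~\ref{lem:step}~(ii) and the definition of $S_k$,
\begin{equation}\label{eq:energy}
 \Big(1-\frac\nu2\Big)\alpha\beta\sum_{i=k}^{n-1}G_i^2\le T(x_k)-T(x_n)\le S_k\|x_k-x_n\|\le S_k\,\alpha\beta\sum_{i=k}^{n-1}G_i .
\end{equation}
Let $a_k$ be the arithmetic mean of $G_k,\dots,G_{n-1}$. The Cauchy--Schwarz inequality turns \eqref{eq:energy} into $(1-\frac\nu2)a_k\le S_k$. Since $a_k\le3\sigma$, we obtain
\begin{equation}\label{eq:aS}
 a_k\le S_k+\tfrac32\nu\sigma .
\end{equation}
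For $1\le k\le n-1$, estimates \eqref{eq:SG} and \eqref{eq:aS} give $a_k\le G_{k-1}+\kappa$, and hence
\[ (n-k+1)a_{k-1}=(n-k)a_k+G_{k-1}\ge(n-k+1)a_k-\kappa . \]
Thus $a_k\le a_{k-1}+\kappa/(n-k+1)$, and summation shows $G_{n-1}=a_{n-1}\le a_0+\kappa\ln n$. Using \eqref{eq:SG} once more,
\begin{equation}\label{eq:last}
 S_n\le a_0+\kappa(1+\ln n)\le a_0+\sigma/2 .
\end{equation}
By \eqref{eq:aS} we have $a_0\le\frac52\sigma$, so $S_n\le3\sigma$. Induction proves the first claim.

Finally let $n=N$. Since $\|x_0-x_N\|\le2A$, the first two inequalities in \eqref{eq:energy} give $(1-\frac\nu2)\alpha\beta Na_0^2\le4\sigma A$. On the other hand,
\[ \Big(1-\frac\nu2\Big)\alpha\beta N\ge\Big(1-\frac\nu2\Big)\frac{300}{18}\,\frac A\sigma\ge\frac{16A}\sigma . \]
Hence $a_0\le\sigma/2$, and \eqref{eq:last} yields $S_N\le\sigma$.
\end{proof}

\subsection{Reducing the regularization parameter}

\begin{proposition}\label{pro:update}
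If $S_{\alpha,\xi}(x)\le\sigma$ and $\max\{\bar q\alpha,\as\}\le\alpha'\le\alpha$, then $S_{\alpha',\xi}(x)\le2\sigma$.
\end{proposition}

\begin{proof}
With $t=\alpha/\alpha'\le1+\sigma/(3A)$ we have $T_{\alpha',\xi}=t\,T_{\alpha,\xi}-(t-1)R_\xi$. In particular $T_{\alpha',\xi}(x)\le4E$. So $x$ and all points with a smaller value lie in $B_{2A}(0)$, where $R_\xi$ has Lipschitz constant at most $2A+\frac14$. Therefore
\[ S_{\alpha',\xi}(x)\le t\sigma+(t-1)\big(2A+\tfrac14\big)\le\sigma+3A(t-1)\le2\sigma.\qedhere \]
\end{proof}

\section{Global convergence}\label{sec:global}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold, $1\le p\le2$, $\|\xi\|\le\frac14$ and $0<\sigma\le\frac1{48}$. Suppose that for each $j\le j^*$ the functional $\Phi_{\alpha_j,\xi}$ is $(12\sigma,\eps_j)$-stably solvable with
\begin{equation}\label{eq:hyp}
 \lambda_{\alpha_j}\eps_j\le\frac{\sigma^2}{32\Lambda^2}.
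\end{equation}
Then for all $j\le j^*$ the points computed by Algorithm~1 lie in $B_A(0)$ and satisfy
\begin{equation}\label{eq:out}
 \Phi_{\alpha_j,\xi}(x^{(j)})\le\Phi_{\alpha_j,\xi}(u)+\sigma\alpha_j\|u-x^{(j)}\|\qquad\text{for all }u\in\ell^p .
\end{equation}
In particular, $\Phi_{\alpha_j,\xi}(x^{(j)})\le\min\Phi_{\alpha_j,\xi}+2A\sigma\alpha_j$. The total number of steps is at most
\[ \frac{1000\,\Lambda MA^2}{\sigma^2\as}. \]
\end{theorem}

\begin{proof}
Proposition~\ref{pro:start}, Theorem~\ref{thm:inner} and Proposition~\ref{pro:update} give $S_{\alpha_j,\xi}(x^{(j)})\le\sigma$ by induction on $j$. This is \eqref{eq:out}. By Lemma~\ref{lem:bounds}~(i), both $x^{(j)}$ and the minimizers lie in $B_A(0)$. Finally,
\[ \sum_{j\le j^*}N_j\le301\Lambda\alpha_0\sum_{j\le j^*}\frac1{\alpha_j}\le\frac{301\Lambda\alpha_0}{\as}\Big(1+\frac1{1-\bar q}\Big)=\frac{301\Lambda MA}{\sigma\as}\Big(2+\frac{3A}\sigma\Big), \]
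and $A/\sigma\ge240$.
\end{proof}

\begin{remark}
A $(\theta,\eps)$-stably solvable functional remains so when $\theta$ is reduced. Hence every $\sigma\le\theta/12$ that satisfies \eqref{eq:hyp} is admissible. Up to the logarithm, continuation thus attains the square root of the accuracy of any continuous method that meets \eqref{eq:thr}, with $c_0=1/4608$.

By Proposition~\ref{pro:jumps}, the hypothesis holds in particular if the sets of minimizers have diameter at most $\sigma/(6\Lambda\lambda_\alpha)$ for all $\alpha\ge\as$ and all tilts in $B_{12\sigma}(\xi)$. Any number of jumps of this size is harmless.
\end{remark}

For $p>1$, Algorithm~1 is itself a continuous method, and this leads to a converse. The proof is in Section~\ref{ssec:equiv}.

\begin{theorem}\label{thm:equiv}
Let Assumption~\ref{ass:main} hold, $1<p\le2$, $0<\theta_0\le\frac14$ and $\underline\alpha\ge0$. The following are equivalent.
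\begin{enumerate}
\item For all $\alpha>\underline\alpha$ and $\|\xi\|<\theta_0$, the functional $\Phi_{\alpha,\xi}$ has exactly one global minimizer.
\item For all $\alpha>\underline\alpha$, $0<\theta<\theta_0$ and $\eps>0$, the functional $\Phi_{\alpha,0}$ is $(\theta,\eps)$-stably solvable.
\item For all $\as>\underline\alpha$ and $0<\theta<\theta_0$, the output $x^\sigma_\xi$ of Algorithm~1 satisfies
\[ \lim_{\sigma\to0}\ \sup_{\|\xi\|\le\theta}\big(\Phi_{\as,\xi}(x_\xi^\sigma)-\min\Phi_{\as,\xi}\big)=0 . \]
\end{enumerate}
\end{theorem}

Noise may destroy uniqueness, but it changes the functional only slightly. Since Theorem~\ref{thm:main} allows $\eps>0$, a hypothesis on the exact data is therefore enough. We prove the following in Section~\ref{ssec:reg}.

\begin{theorem}\label{thm:reg}
Let Assumption~\ref{ass:main} hold, $1\le p\le2$, and let $\xd$ be an $f_p$-minimizing solution of $F(x)=y$. Suppose that for some $\theta_0\in(0,\frac14]$ the functionals $\frac12\|F(\cdot)-y\|^2+\alpha R_\chi$ have unique minimizers for all $\alpha>0$ and $\|\chi\|\le\theta_0$. Let $x^\delta$ be the output of Algorithm~1 for data $\yd$, with $\xi=0$, a fixed $E\ge2+f_p(\xd)+\frac12\|\xd\|$, and parameters such that
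\[ \as\to0,\qquad\sigma\to0,\qquad\frac{\delta\ln^2(1/\delta)}{\as\sigma^2}\to0\qquad\text{as }\delta\to0 . \]
\begin{enumerate}
\item The number of steps is $o(1/\delta)$. Every sequence $x^{\delta_n}$ with $\delta_n\to0$ has a subsequence that converges in norm to an $f_p$-minimizing solution.
\item Let $p=1$, let $\xd$ be finitely supported and the only $f_1$-minimizing solution, and let $F'(\xd)$ be injective. Then $\|x^\delta-\xd\|=O(\as)$.
\end{enumerate}
\end{theorem}

An admissible choice is $\sigma=1/\ln(1/\delta)$ and $\as=\delta\ln^5(1/\delta)$. It does not require knowledge of $\theta_0$.

When $\eps=0$, the particular step \eqref{eq:step} matters only for the cost.

\begin{proposition}\label{pro:other}
Let $\Phi_{\alpha,\xi}$ be $(\theta,0)$-stably solvable for all $\alpha\ge\as$. Put $\Delta:=\min\{E,\theta^2/(8\lambda_{\as})\}$ and let $0<\gamma\le\min\{\theta/4,\Delta/(4A)\}$. Consider any parameters $\alpha_0\ge\alpha_1\ge\dots\ge\as$ with $\alpha_0\ge g(\bar x_\xi)/\Delta$ and $\alpha_j/\alpha_{j+1}\le1+\Delta/(4E)$. Starting from $\bar x_\xi$, apply at each level any inner iteration that does not increase $\Phi_{\alpha_j,\xi}$ and stops at a point $x^{(j)}$ where $\partial T_{\alpha_j,\xi}$ has an element of norm at most $\gamma$. Then
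\[ \Phi_{\alpha_j,\xi}(x^{(j)})\le\min\Phi_{\alpha_j,\xi}+2A\gamma\alpha_j\qquad\text{for all }j. \]
\end{proposition}

\begin{proof}
Suppose that level $j$ starts with $T\le\min T+\Delta$, as level $0$ does. Then $x=x^{(j)}$ satisfies the same bound, so $T(x)\le2E$. For $\|u-x\|\le\theta/(2\lambda_{\as})$ we use \eqref{eq:weak}, and otherwise $T(x)-T(u)\le\Delta$. In both cases $T(x)-T(u)\le\frac\theta2\|u-x\|$. Theorem~\ref{thm:gap} now gives $S(x)\le\gamma$, so that $T(x)-\min T\le2A\gamma\le\Delta/2$. With $t=\alpha_j/\alpha_{j+1}$ we have $T_{\alpha_j,\xi}\le T_{\alpha_{j+1},\xi}\le t\,T_{\alpha_j,\xi}$. Hence level $j+1$ starts within $\Delta/2+2E(t-1)\le\Delta$ of its minimum.
\end{proof}

This covers the dual gradient iteration of \cite{warh15} and iterated thresholding \cite{rt06}, whenever the step-sizes make them descent methods that reach the stopping rule.

\section{Examples}\label{sec:examples}

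\subsection{Problems with a small source element}

We first check that the problems treated in \cite{warh15} are stably solvable. There $1<p\le2$, the operator is weakly closed with Lipschitz derivative, which implies Assumption~\ref{ass:main}, and
\begin{gather*}
 \|F(u)-F(x)-F'(x)(u-x)\|\le c\,D_{f_p}(u,x)\quad\text{for all }u,x,\\
 J_p(\xd)=F'(\xd)^*\omega,\qquad\|\omega\|\le\varrho,\qquad c\,(2\varrho+\delta/\as)<1 .
\end{gather*}
Let $\alpha\ge\as$ and $\|\chi\|\le\theta$. Let $x$ minimize $\Phi_{\alpha,\chi}$, and put $r=\|F(x)-\yd\|$. Comparison with $\xd$ gives, as in \cite{warh15},
\[ \tfrac12r^2+\alpha D_{f_p}(x,\xd)\le\tfrac12\delta^2+\alpha\varrho\big(r+\delta+cD_{f_p}(x,\xd)\big)+\alpha\theta\|x-\xd\| . \]
Since $c\varrho<1$, it follows that
\[ \frac r\alpha\le2\varrho+\frac\delta{\as}+\sqrt{\frac{2\theta(A+\|\xd\|)}{\as}} . \]
For small $\theta$, independent of $\alpha$, we thus have $cr<\alpha$. As $\nabla\Phi_{\alpha,\chi}(x)=0$, the nonlinearity condition yields $\Phi_{\alpha,\chi}(u)-\Phi_{\alpha,\chi}(x)\ge(\alpha-cr)D_{f_p}(u,x)$ for all $u$. So the minimizer is unique, and $\Phi_\alpha$ is $(\theta,0)$-stably solvable by Proposition~\ref{pro:jumps}.

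\subsection{An $\ell^1$-problem without source condition}

Let $p=1$, let $H:\ell^2\to Y$ be any bounded linear operator, and let $F(x)=H(\sin x_i)_{i}$. Assumption~\ref{ass:main} holds with any $L>0$ that is at least $\|H\|$. We claim that $\Phi_\alpha$ is $(\frac14,0)$-stably solvable for \emph{all} data and \emph{all} $\alpha>0$.

Let $\|\chi\|\le\frac14$ and $r_i(t)=|t|-\chi_it$. For $|t|>\pi/2$ put $t'=\arcsin(\sin t)$. Then $|t'|<|t|$, and even $2|t'|\le\pi<|t|$ if $tt'<0$. In either case $r_i(t')<r_i(t)$. Hence every minimizer has $|x_i|\le\pi/2$ for all $i$. On this set the functional is strictly convex in the variables $v_i=\sin x_i$, because $r_i\circ\arcsin$ is strictly convex on $[-1,1]$. So the minimizer is unique.

The change of variables serves only to verify the hypothesis, and the algorithm does not use it. The functional itself can have infinitely many non-global local minimizers, for instance if $H$ is the identity, $\yd=0$ and $\alpha<\frac12$.

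\subsection{Problems just above the threshold}

The last example shows that \eqref{eq:hyp} cannot be relaxed by more than a constant times $\Lambda^2$, whatever method is used.

\begin{theorem}\label{thm:lower}
Let $p=2$, $Y=\IR$, $y=\yd=1$ and $\as=\frac14$. There is an absolute constant $L$ such that for every $\theta\in(0,\frac18]$ there are operators $F_1,F_2,\dots$ that satisfy Assumption~\ref{ass:main} with this $L$, have $F_i'(0)=0$, admit $E=3$, and have the following properties.
\begin{enumerate}
\item For all $\alpha\ge\as$, the functional $\Phi_\alpha$ is $(\theta,\eps_\alpha)$-stably solvable with $\lambda_\alpha\eps_\alpha\le450L\theta^2$. Moreover, $\Phi_{\as}$ is $(\theta,0)$-stably solvable.
\item Consider any algorithm, possibly randomized, that returns a point $x$ after a bounded number of evaluations of the operator and its derivative. When it is applied to $F_i$, the probability that $\Phi_{\as}(x)\le\min\Phi_{\as}+\frac15$ tends to zero as $i\to\infty$.
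\end{enumerate}
\end{theorem}

\begin{proof}
Fix a smooth function $\tau$ with $\tau=0$ on $[-\frac12,\frac12]$, $|\tau|\le1$ on $[-1,1]$, and $\tau(t)=t$ for $|t|\ge1$. With $a=2\theta$ put
\[ \varphi(t)=\tfrac12(t+a)_+^2,\qquad\tilde\varphi(t)=\varphi\big(a\,\tau(t/a)\big),\qquad F_i(x)=\tilde\varphi(x_i). \]
Since $0\le\varphi'\le2a$ on $[-a,a]$, the derivative $\tilde\varphi'$ has Lipschitz constant at most $L=\|\tau'\|_\infty^2+2\|\tau''\|_\infty$. Evaluation at $x=0$ shows that $E=3$ is admissible. The functions $\varphi$ and $\tilde\varphi$ agree outside $[-a,a]$, and on this interval both take values in $[0,2a^2]\subset[0,\frac18]$.

(i) For $\|\chi\|\le\theta$ consider
\[ \Psi(x)=\tfrac12(\varphi(x_i)-y)^2+\tfrac\alpha2\|x-\chi\|^2 . \]
A minimizer has $x_k=\chi_k$ for $k\ne i$. Put $z=x_i+a$ and $z_0=\chi_i+a>0$. The derivative of $\Psi$ with respect to $z$ is negative for $z\le0$. For $z>0$ it equals
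\[ z\,\big(\tfrac12z^2-y+\alpha-\alpha z_0/z\big), \]
where the bracket increases strictly from $-\infty$ to $\infty$. So $\Psi$ has a unique minimizer $s(\chi)$, which depends continuously on $\chi$. As $|\Psi-\Phi_{\alpha,\chi}|\le2a^2$, we may take $\eps_\alpha=4a^2/\alpha\le64\theta^2$. Moreover $\lambda_\alpha\le2L\sqrt{12}$, which gives the stated bound.

For $\alpha=\as$, both $\Psi$ and $\Phi_{\as,\chi}$ are at most $\frac14$ at the point with $x_i=\sqrt2-a$ and $x_k=\chi_k$ otherwise. Both exceed $\frac14$ when $|x_i|\le a$. Hence they have the same minimizer.

(ii) Run the algorithm on the constant operator $a^2/2$. The queries and the output are finitely many random elements of $\ell^2$. By dominated convergence, the probability that all their $i$-th coordinates have modulus less than $\theta$ tends to one as $i\to\infty$. In that event the run on $F_i$ is the same, and its output satisfies $\Phi_{\as}(x)\ge\frac12(\frac{31}{32})^2>\frac14+\frac15$. But $\min\Phi_{\as}\le\frac14$.
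\end{proof}

\begin{remark}
By (i), stable solvability at the target parameter alone does not help. Nor can the tilts be replaced by perturbations of the data. For $\chi=0$ the minimizer of $\Psi$ is continuous in $(\alpha,y)$, and for $y\in[0,2]$ it minimizes $\Phi_\alpha$ up to an error $O(\theta^2)$, which can be made arbitrarily small.
\end{remark}

\section{Proofs of the remaining results}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{pro:jumps}}\label{ssec:jumps}

Let $\mathcal M(\chi)\subset B_A(0)$ be the set of minimizers of $T_{\alpha,\chi}$. For $x\in\mathcal M(\chi')$ we have
\begin{equation}\label{eq:near}
 T_{\alpha,\chi}(x)\le\min T_{\alpha,\chi}+2A\|\chi-\chi'\| .
\end{equation}
So if $\chi_n\to\chi$ and $x_n\in\mathcal M(\chi_n)$, then $\{x_n\}$ is a minimizing sequence for $T_{\alpha,\chi}$. By Lemma~\ref{lem:lsc} its distance to $\mathcal M(\chi)$ tends to zero. This settles the case $d=0$.

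Let $d>0$ and $t>0$. For each $\chi\in B_\theta(\xi)$ choose $r_\chi\in(0,t)$ such that, for all tilts in $B_\theta(\xi)\cap B_{2r_\chi}(\chi)$, every minimizer is within distance $t$ of $\mathcal M(\chi)$. Take a locally finite continuous partition of unity $\{\mu_i\}$ on $B_\theta(\xi)$ such that $\mu_i$ vanishes outside $B_{r_{\chi_i}}(\chi_i)$. Choose $z_i\in\mathcal M(\chi_i)$ and define the continuous map $s(\chi)=\sum_i\mu_i(\chi)z_i$.

Fix $\chi$ and consider only the indices with $\mu_i(\chi)>0$. If $r_{\chi_k}$ is the largest of their radii, then all their centres lie in $B_{2r_{\chi_k}}(\chi_k)$. So the points $z_i$ form a set of diameter $D\le\min\{d+2t,10E\}$. Averaging the Taylor expansions \eqref{eq:taylor} at $s=s(\chi)$ gives $\|F(s)-\sum_i\mu_iF(z_i)\|\le\frac L2D^2$. Since $\|F(z_i)-\yd\|\le2\sqrt{E\alpha}$,
\[ \frac1\alpha\Big(g(s)-\sum_i\mu_ig(z_i)\Big)\le\frac{\lambda_\alpha D^2}2+\frac{\lambda_\alpha^2D^4}{32E}\le\lambda_\alpha D^2\Big(\frac12+\frac5{16}\lambda_\alpha D\Big). \]
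By convexity of $R_\chi$ and \eqref{eq:near}, the value $T_{\alpha,\chi}(s)$ exceeds the minimum by at most
\[ \lambda_\alpha(d+2t)^2\Big(\frac12+\frac5{16}\lambda_\alpha(d+2t)\Big)+2At . \]
As $\lambda_\alpha d\le1$, this is less than $\lambda_\alpha d^2$ for small $t$. \qed

\subsection{Proof of Theorem~\ref{thm:equiv}}\label{ssec:equiv}

Proposition~\ref{pro:jumps} shows that (i) implies (ii). Theorem~\ref{thm:main}, applied with $12\sigma<\theta_0-\theta$, shows that (ii) implies (iii).

To deduce (ii) from (iii), it suffices to show that $x^\sigma_\xi$ is continuous in $\xi$. The parameters \eqref{eq:par} and the numbers $N_j$ do not depend on $\xi$, and $\bar x_\xi=J_q(\xi)$ is continuous. The function $\frac12\|\cdot\|^2$ is strongly convex on $\ell^p$ with modulus $p-1$ \cite{bcl94}, so \eqref{eq:step} has a unique solution. If $(x_n,\xi_n)\to(x,\xi)$, then the points $x_n^+$ are bounded and the objectives in \eqref{eq:step} converge uniformly on bounded sets. Thus $\{x_n^+\}$ is a minimizing sequence of the strongly convex limit problem, and $x_n^+\to x^+$. The output is therefore a finite composition of continuous maps.

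It remains to deduce (i) from (ii). Let $\alpha>\underline\alpha$, $\|\xi\|<\theta_0$, and let $x$ minimize $\Phi_{\alpha,\xi}$. Fix $\as\in(\underline\alpha,\alpha)$ and $\theta>0$ with $\|\xi\|+2\theta<\theta_0$. For $t>1$ put $\alpha'=\alpha/t$ and $\xi'=t\xi-(t-1)J_p(x)$. Then
\begin{equation}\label{eq:shift}
 T_{\alpha',\xi'}=t\,T_{\alpha,\xi}-(t-1)D_{f_p}(\cdot,x)+\text{const},
\end{equation}
so $\nabla T_{\alpha',\xi'}(x)=0$. Choose $t$ so close to $1$ that
\[ \alpha'\ge\as,\qquad\|\xi'-\xi\|\le\theta,\qquad T_{\alpha',\xi'}(x)\le2E,\qquad 2A(t-1)\le\theta/2 . \]
Every $u$ with $T_{\alpha',\xi'}(u)\le T_{\alpha',\xi'}(x)$ lies in $B_A(0)$, where $D_{f_p}(u,x)\le2A\|u-x\|$. Hence \eqref{eq:shift} gives $S_{\alpha',\xi'}(x)\le\theta/2$. By (ii), $\Phi_{\alpha',\xi'}$ is $(\theta,\eps)$-stably solvable for every $\eps>0$, so Theorem~\ref{thm:gap} yields $S_{\alpha',\xi'}(x)=0$. By \eqref{eq:shift} this means
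\[ T_{\alpha,\xi}(u)\ge T_{\alpha,\xi}(x)+(1-1/t)\,D_{f_p}(u,x)\qquad\text{for all }u . \]
Since $f_p$ is strictly convex, $x$ is the only minimizer. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}\label{ssec:reg}

The parameter choice implies $\delta=o(\as\sigma^2)$. For small $\delta$, therefore, $E$ is admissible by \eqref{eq:E}, $12\sigma\le\theta_0$, $M$ is bounded and $\Lambda=O(\ln(1/\delta))$.

Let $\alpha\ge\as$ and let $s(\chi)$ be the minimizer for exact data. It is continuous in $\chi$ by Proposition~\ref{pro:jumps}. If $u$ minimizes the noisy functional $T_{\alpha,\chi}$, expanding the squares gives
\[ T_{\alpha,\chi}(s(\chi))-T_{\alpha,\chi}(u)\le\frac1\alpha\la F(s(\chi))-F(u),y-\yd\ra\le3\delta\sqrt{2E/\alpha}=:\eps_\alpha . \]
Here we used that $\|F(s(\chi))-y\|$, $\|F(u)-\yd\|$ and $\delta$ are each at most $\sqrt{2E\alpha}$. Thus $\lambda_\alpha\eps_\alpha\le9LE\delta/\as$, and \eqref{eq:hyp} holds for small $\delta$. Theorem~\ref{thm:main} bounds the number of steps by $O(\Lambda/(\sigma^2\as))=o(1/\delta)$. With $r=\|F(x^\delta)-\yd\|$ and $h=x^\delta-\xd$ it also gives $\|x^\delta\|\le A$ and
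\begin{equation}\label{eq:basic}
 \frac{r^2}{2\as}+f_p(x^\delta)\le\frac{\delta^2}{2\as}+f_p(\xd)+\sigma\|h\| .
\end{equation}
Hence $r\to0$ and $\limsup f_p(x^\delta)\le f_p(\xd)$. Along a subsequence $x^{\delta_n}\rightharpoonup\tilde x$, and then $F(\tilde x)=y$. By \eqref{eq:BL}, $\tilde x$ is $f_p$-minimizing and the convergence is in norm. This proves (i).

Under the assumptions of (ii) we know that $h\to0$. Suppose that $\|h\|/\as\to\infty$ along some sequence. Let $h_I$ be the restriction of $h$ to the support $I$ of $\xd$. Since $\|x^\delta\|-\|\xd\|\ge\|h\|-2\|h_I\|$, inequality \eqref{eq:basic} gives
\[ \frac{r^2}{2\as}+(1-\sigma)\|h\|\le\frac{\delta^2}{2\as}+2\|h_I\| . \]
It follows that $\liminf\|h_I\|/\|h\|\ge\frac12$ and $r^2\le\delta^2+4\as\|h\|=o(\|h\|^2)$. By \eqref{eq:taylor}, $F'(\xd)h/\|h\|\to0$. Along a subsequence $h/\|h\|\rightharpoonup e$, and $e\ne0$ because $I$ is finite. Lemma~\ref{lem:lsc}~(iii) now yields $F'(\xd)e=0$, contrary to injectivity. \qed

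\section{Conclusions}

Under weak continuity and a Lipschitz derivative, continuation in the regularization parameter approximates the global minimum of the $\ell^p$-Tikhonov functional, $1\le p\le2$, whenever some method can do so stably and accurately enough at every parameter along the way. The cost is polynomial, the required accuracy is optimal up to a squared logarithm, and for $p>1$ uniform convergence is equivalent to uniqueness of the minimizers.

We do not know whether the logarithm is needed, and we do not claim that the number of steps is optimal. Like a source condition, stable solvability has to be verified for the problem at hand. For even operators, nonzero minimizers of $\Phi_\alpha$ come in pairs $\pm x$. Our results therefore do not explain the autoconvolution experiments in \cite{warh15}, which use the a priori guess zero.

\section*{List of constants}

\begin{center}
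\begin{tabular}{lll}
$L$ & Lipschitz constant of $F'$ & Assumption~\ref{ass:main}\\
$E$ & bound for $\min T_{\as,\xi}$ & \eqref{eq:E}\\
$A$, $K$, $\rho$ & bounds for iterates, derivative and residual & \eqref{eq:const}\\
$M$, $\lambda_\alpha$ & smoothness of $g$, negative curvature of $T_{\alpha,\xi}$ & \eqref{eq:const}\\
$\theta$, $\eps$ & radius and accuracy of stable solvability & Definition~\ref{def:stable}\\
$\sigma$, $\alpha_0$, $\bar q$, $\Lambda$, $\beta$ & parameters of Algorithm~1 & \eqref{eq:par}
\end{tabular}
\end{center}

\end{document}
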